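# Releasing Private Data for All Linear Combinations of Numerical Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Qiu et al. (KDD 2022) privately answer a list of numerical queries with error $\tilde O(\sqrt n\cdot\Delta_w(D))$, where $\Delta_w(D)$ is the largest contribution of a tuple in $D$ to the query $w$. This guarantee is lost once answers are added or subtracted. We ask what error is possible when one released dataset must serve every linear combination of the queries. The answer is $B_w(D)$, the largest total contribution to $w$ of a *linearly independent* set of tuples in $D$. We give a polynomial-time $(\varepsilon,\delta)$-differentially private mechanism with error $\tilde O(B_w(D))$ for all combinations at once, on every dataset. Conversely, every achievable error bound that is monotone in $D$ and vanishes with $\Delta_w(D)$ is at least $B_w(D)/2$, for every query and every dataset.

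## CCS CONCEPTS

• **Theory of computation** → **Theory of database privacy and security**.

## KEYWORDS

Differential privacy; synthetic data; instance-specific error; matroids

## 1 INTRODUCTION

Let $D$ be a private multiset of at most $n$ tuples from a finite universe $\mathcal X$. Let $Q=\{w_1,\dots,w_d\}$ be public *numerical queries* $w_j:\mathcal X\to\{-\Delta,\dots,\Delta\}$, and let $r$ be the dimension of their span. A *derived query* is any $w=\sum_j u_jw_j$ with $u\in\mathbb R^d$. Its answer is $w(D)=\sum_{t\in D}w(t)$, and its scale on the data is $\Delta_w(D)=\max_{t\in D}|w(t)|$, taken to be $0$ for empty $D$.

We want to publish, under differential privacy (DP), a weighted dataset $\tilde D:\mathcal X\to\mathbb R_{\ge0}$ on which analysts simply evaluate $w(\tilde D)=\sum_t\tilde D(t)w(t)$. How accurate can all derived queries be, if each error must reflect the query's own scale on $D$?

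*Example 1.1.* Each tuple of a payments table moves $t[\text{amount}]$ from bank branch $t[\text{from}]$ to branch $t[\text{to}]$. Let $Q$ contain the net inflow of each branch $a$:
$$w_a(t)=t[\text{amount}]\cdot\big(\mathbf 1[t[\text{to}]=a]-\mathbf 1[t[\text{from}]=a]\big).$$
The net inflow of a set $A$ of branches is the derived query $w_A=\sum_{a\in A}w_a$. Payments inside $A$ contribute nothing to it. However large they are, they should not affect its error, and this should hold for all sets $A$ at once. □

**Truncation.** A single query can be answered with error $\tilde O(\Delta_w(D))$ [12].[^1] Qiu et al. [17] obtain $\tilde O(\sqrt n\,\Delta_w(D))$ for every $w\in Q$. Their mechanism builds a synthetic dataset, but evaluates on it a differently truncated version of each query. Combining the answers gives an error bound proportional to $\sum_j|u_j|\Delta_{w_j}(D)$, which can be huge even when $\Delta_w(D)=0$. We will see that no dataset, evaluated directly, can meet their bound, even for range counts.

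**Geometric mechanisms.** The $K$-norm mechanism [11] handles all derived queries with error $\tilde O(r\Delta_w)$, where $\Delta_w=\max_{t\in\mathcal X}|w(t)|$ ranges over the whole universe. Synthetic data with relative error [9] also has an additive term at that scale. Affine-invariant mean estimators [2, 16] adapt to the data in every direction, but their accuracy requires well-behaved data, such as a subgaussian sample. Kaplan et al. [13] privately find a subspace of the span of arbitrary vectors that contains most of them, but do not estimate sums.

**Deletion-based guarantees.** Afzali, Ashtiani and Smith [1] study private evaluation of vector-valued functions, where the output should lie in the convex hull of the function's values on nearby sub-datasets. For our problem, such a guarantee with $k$ deletions bounds the error by $\mathrm{top}_k(w,D)$, the sum of the $k$ largest values of $|w(t)|$ in $D$. Theorem 4.3 shows that $k=\Omega(r)$ is necessary. Thus even the best guarantee of this form charges each query for the rank of the entire workload.

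**The new mechanism.** Write $v(t)=(w_1(t),\dots,w_d(t))$. Call $I\subseteq D$ *independent* if its vectors $v(t)$ are linearly independent, and define
$$B_w(D)=\max_{I\subseteq D\text{ independent}}\ \sum_{t\in I}|w(t)|.$$
Then $\Delta_w(D)\le B_w(D)\le\mathrm{top}_r(w,D)\le r\Delta_w(D)$. We release a dataset with error $\tilde O(B_w(D))$ for all derived queries. The hidden factor is polynomial in $\log n$, $\log(1/\delta)$ and $\log\log(d\Delta)$, and does not depend on $|\mathcal X|$.

| Mechanism | Error bound | All derived queries? | Zero if $\Delta_w(D)=0$? |
|---|---|---|---|
| Truncation [17] | $\tilde O(\sqrt n\,\Delta_w(D))$ | × | ✓ |
| Combining truncated answers | $\tilde O(\sqrt n\sum_j\lvert u_j\rvert\Delta_{w_j}(D))$ | ✓ | × |
| $K$-norm [11] | $\tilde O(r\Delta_w)$ | ✓ | × |
| Any deletion-based guarantee | $\mathrm{top}_k(w,D)$, $k=\Omega(r)$ | ✓ | ✓ |
| New mechanism | $\tilde O(B_w(D))$ | ✓ | ✓ |

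Table 1: Guarantees for listed and derived queries.

*Example 1.2.* In Example 1.1, view the nonzero payments as edges between branches. The independent sets are the forests. So $B_{w_A}(D)$ is the weight of a maximum spanning forest of the payments that cross the boundary of $A$. If these all run between the same two branches, then $B_{w_A}(D)=\Delta_{w_A}(D)$, whereas $\mathrm{top}_r(w_A,D)$ can be $r$ times larger. □

Our results are as follows.

1. For arbitrary $Q$ and $D$, error $\tilde O(B_w(D))$ is achievable in polynomial time (Theorem 3.3).
2. Among error bounds that are monotone in $D$ and vanish with $\Delta_w(D)$, this one is smallest at every pair $(w,D)$, up to polylogarithmic factors (Theorem 4.1). Hence there is essentially no trade-off between queries.
3. For every $Q$, the best ratio between error and $\Delta_w(D)$ over all derived queries is $\tilde\Theta(r/\varepsilon)$ once $n\ge r/\varepsilon$, whether or not the answers come from a dataset (Theorem 4.3).
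4. Some dependence on $\Delta$ is necessary, already for $r=2$ (Theorem 5.1).

These results are theoretical, and the logarithmic factors are not optimized. When separate answers to a fixed list suffice, the bound of [17] can be the smaller one.

[^1]: In this section, $\tilde O$ hides polylogarithmic factors, and $\varepsilon$ is constant unless displayed.

## 2 PRELIMINARIES

Two distributions are *$(\varepsilon,\delta)$-close* if the probability of every event under either one is at most $e^\varepsilon$ times its probability under the other, plus $\delta$.

**Definition 2.1** ([6]). A mechanism is $(\varepsilon,\delta)$-DP if its output distributions are $(\varepsilon,\delta)$-close on any two datasets, of size at most $n$, that differ by inserting one tuple.

By group privacy, $k$ insertions or deletions cost $(k\varepsilon,ke^{k\varepsilon}\delta)$. Taking $k=2$ covers the replacement model of [17].

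Assume $n\ge2$, $0<\varepsilon\le1$ and $0<\delta<1$. We fix the public parameters
$$N=1+nd\Delta^2,\qquad G=n\ln N,\qquad L=(n+1)G,\qquad R=\lceil\log_2 2L\rceil,$$
$$\delta_0=\frac{\delta}{10R^2},\qquad \Gamma=\sqrt{2\ln(2n/\delta_0)},\qquad K=1600R^4\Gamma^4 .$$
Note that $R=O(\log n+\log\log(4d\Delta))$. A *noise vector* has at most $n$ independent coordinates, each a standard Gaussian conditioned on lying in $[-\Gamma,\Gamma]$.

**Lemma 2.2** (Gaussian mechanism). *If $g$ is a noise vector, $0<\varepsilon'<1$ and $\|h\|_2\le\varepsilon'/\Gamma$, then $g$ and $g+h$ are $(\varepsilon',5\delta_0)$-close.*

*Proof.* Without conditioning, they are $(\varepsilon',\delta_0)$-close [6, Theorem A.1]. Conditioning moves each distribution by at most $\delta_0$ in total variation, which adds at most $(1+e)\delta_0$. □

**Lemma 2.3** (Composition). *Consider two processes that each produce a sequence of observations, the second also keeping a hidden state. Suppose that, given the same past observations and any possible hidden state, their $j$-th observations are $(\varepsilon_j,\delta_j)$-close. Then the full sequences are $(\sum_j\varepsilon_j,\sum_j\delta_j)$-close.*

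*Proof.* Closeness to a fixed distribution is preserved under mixtures. Average out the hidden state at each step and apply basic adaptive composition [6]. □

Index the tuples of $D$ as $t_i$, and put $v_i=v(t_i)$. Call a nonnegative vector $\pi$ *light* if $\sum_{i\in T}\pi_i\le\operatorname{rank}\{v_i:i\in T\}$ for every index set $T$. A vector defined on only some indices is extended by zeros.

**Lemma 2.4** (Edmonds [7]). *If $\pi$ is light, then $\sum_i\pi_i|w(t_i)|\le B_w(D)$ for every $w$.*

*Proof.* Let $T_s=\{i:|w(t_i)|>s\}$. The sum equals $\int_0^\infty\sum_{i\in T_s}\pi_i\,ds$, which is at most $\int_0^\infty\operatorname{rank}\{v_i:i\in T_s\}\,ds$. This is the total of $|w|$ over the independent set chosen greedily in decreasing order of $|w|$. □

Our light vectors will be *leverage scores*. For scalars $a_i$ and $\theta\ge0$, let
$$P_{ij}=a_ia_j\,v_i^\top\Big(\theta\mathbf I+\sum_k a_k^2v_kv_k^\top\Big)^{+}v_j,\tag{1}$$
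where $+$ denotes the pseudoinverse. Then $0\preceq P\preceq\mathbf I$, and the principal submatrix on $T$ has rank at most $\operatorname{rank}\{v_i:i\in T\}$. Hence the diagonal of $P$ is light. If $\theta=0$, then $P$ is the orthogonal projection onto $\{(a_iw(t_i))_i:w\text{ derived}\}$.

## 3 ARBITRARY DERIVED QUERIES

It suffices to release a vector $y$ approximating $v(D)=\sum_iv_i$, and then to construct a dataset with these totals. We obtain $y$ by perturbing the *coefficient* of each $v_i$. This hides a tuple if its vector can be expressed through the others with small coefficients. Section 3.1 scales tuples down until this holds for all of them. Section 3.2 repeats the procedure on the tuples that were scaled down.

Several ingredients have precedents. Cohen et al. [4] cap leverage scores by reweighting few rows, without privacy. Removing high-leverage points before adding data-shaped noise appears in [2, 16]. Our convex objective is a regularized form of the one used for radial isotropic position [10], and its growing regularizer follows the localization technique of [8]. The weights satisfy joint differential privacy [15], and we amplify privacy by sampling [14].

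### 3.1 Finding Tuple Weights

The weights are never published. We need one tuple to have little effect on the distribution of the *other* tuples' weights.

**Lemma 3.1.** *Let $0<\gamma\le1$, and suppose $\lambda:=\gamma^2/K\ge N^{-4}$. Given a set $S$ of at most $n$ tuple indices, Algorithm 1 returns $c\in[0,1]^S$ with the following properties.*

*(a) Always, each $i\in S$ satisfies $c_iv_i=\sum_{j\ne i}h_jc_jv_j$ for some $h$ with $\|h\|_2\le8\sqrt\lambda$.*

*(b) With probability at least $1-\delta_0$, the vector $(\frac\lambda2\mathbf 1[c_i<1])_{i\in S}$ is light.*

*(c) The distributions of $(c_i)_{i\in S}$ on inputs $S$ and $S\cup\{0\}$ are $(\gamma,5(R+1)\delta_0)$-close.*

The algorithm works with logarithms of squared weights. For $x\in\mathbb R^S$, define
$$\Sigma(x)=e^{-L}\mathbf I+\sum_{i\in S}e^{x_i}v_iv_i^\top,\qquad \ell_i(x)=e^{x_i}v_i^\top\Sigma(x)^{-1}v_i .$$
The function $\ln\det\Sigma(x)$ has gradient $\ell(x)$. It is convex because, by Cauchy–Binet, the determinant is a nonnegative combination of exponentials of linear functions. For $\mu>0$, let
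$$x(b,\mu)=\arg\min_{x\le0}\ \Big(\ln\det\Sigma(x)+\frac\mu2\|x\|_2^2-\langle b,x\rangle\Big).$$
The minimizer is the unique $x\le0$ such that, for every $i$,
$$\ell_i(x)\le\tau_i:=b_i-\mu x_i,\quad\text{with equality if }x_i<0.\tag{2}$$
Thus $\tau_i$ is a cap on the leverage of tuple $i$. Initially the minimizer is very sensitive, so it needs large noise. Each round halves both the sensitivity and the noise while barely moving the caps.

**Algorithm 1: Finding Tuple Weights**

*Input:* indices $S$ and a parameter $\gamma$, with $\lambda=\gamma^2/K$.

1. Set $b\leftarrow\lambda\mathbf 1$ and $\mu\leftarrow\lambda/(2L)$.
2. Repeat $R$ times, with a fresh noise vector $g$ each time:
$$x\leftarrow x(b,\mu),\qquad z\leftarrow x+\frac{\lambda}{4R\Gamma\mu}\,g,\qquad b\leftarrow b+\mu z,\qquad\mu\leftarrow2\mu.$$
3. Set $\hat x_i\leftarrow\min\{0,z_i+\frac12\}$.
4. For $p=1,\dots,n+1$, let $n_p$ count the $\hat x_i$ in the window $[-pG,-(p-1)G)$. Draw $p$ with probability proportional to $e^{-\gamma n_p/4}$.
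5. If $n_p>1/(14\lambda)$, abort by returning $c=0$.
6. Return $c_i=e^{\hat x_i/2}$ if $\hat x_i\ge-(p-1)G$, and $c_i=0$ otherwise.

*Proof of Lemma 3.1.* We first show that, in every round of every execution,
$$\lambda/2\le\tau_i\le5\lambda/2\quad\text{for all }i.\tag{3}$$
In the first round, $\tau_i=\lambda-\mu x_i\ge\lambda$. If $x_i<0$, then (2) gives $\lambda\le\ell_i(x)\le e^{x_i+L}N$. Hence $x_i\ge-L-5\ln N\ge-2L$, so $\tau_i\le2\lambda$.

Let $x,\tau,\mu$ belong to one round and $x',\tau'$ to the next. Put $\zeta=\mu(z-x)$, so that $\|\zeta\|_\infty\le\eta:=\lambda/(4R)$. The update gives
$$\tau'=\tau+\zeta-2\mu(x'-x).\tag{4}$$
Suppose $s=\max_i(x_i'-x_i)$ is positive and attained at $i$. Then $x_i<0$. Also $\Sigma(x')\preceq e^s\Sigma(x)$, which implies $\ell_i(x')\ge\ell_i(x)$. By (2),
$$\tau_i'\ge\ell_i(x')\ge\ell_i(x)=\tau_i,$$
and (4) yields $2\mu s\le\eta$. Symmetrically, if $s=\max_i(x_i-x_i')$ is positive, then $\tau_i\ge\tau_i'$ at the maximizer, and again $2\mu s\le\eta$. Therefore $\|\tau'-\tau\|_\infty\le2\eta=\lambda/(2R)$. Summing over the rounds proves (3).

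In the last round $\mu\ge\lambda/2$, so $\|z-x\|_\infty\le1/2$. For the last minimizer $x$ we thus have
$$x_i\le\hat x_i\le x_i+1,\qquad \ell_i(\hat x)\le e\,\ell_i(x)\le7\lambda.\tag{5}$$

*Property (b).* One of the $n+1$ windows is empty. So, for any $\hat x$, the probability of aborting is at most $ne^{-\gamma/(56\lambda)}\le ne^{-K/56}\le\delta_0$. Without an abort, $c_i<1$ implies $\hat x_i<0$, hence $x_i<0$, hence $\ell_i(x)\ge\lambda/2$. Since $\ell(x)$ is light, (b) follows.

*Property (a).* This is trivial if $c_i=0$, so assume $c_i>0$. Split $\Sigma(\hat x)=M+W+H$. Here $M=\sum_jc_j^2v_jv_j^\top$ collects the tuples above the chosen window, $W$ those inside it, and $H$ those below it together with $e^{-L}\mathbf I$.

By (5), $\operatorname{tr}(\Sigma(\hat x)^{-1}W)\le7\lambda n_p\le1/2$. Hence $M+H\succeq\Sigma(\hat x)/2$. Moreover $H\preceq\theta\mathbf I$ for $\theta=Ne^{-pG}$.

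The integer matrix $A=\sum_{j:c_j>0}v_jv_j^\top$ has rank at most $n$ and eigenvalues at most $N$. The product of its nonzero eigenvalues is, up to sign, a coefficient of its characteristic polynomial, and so is at least $1$. Each nonzero eigenvalue is therefore at least $N^{1-n}$. Now $M\succeq e^{-(p-1)G}A$, and these matrices have the same range. So the nonzero eigenvalues of $M$ are at least $e^{-(p-1)G}N^{1-n}=\theta$. As $v_i$ lies in the range of $M$,
$$v_i^\top M^+v_i\le2v_i^\top(M+\theta\mathbf I)^{-1}v_i\le2v_i^\top(M+H)^{-1}v_i\le4v_i^\top\Sigma(\hat x)^{-1}v_i .$$

Consequently, the projection $P_{jk}=c_jc_kv_j^\top M^+v_k$ has $P_{ii}\le28\lambda\le1/2$. Since $c_iv_i=\sum_jP_{ij}c_jv_j$, we may take $h_j=P_{ij}/(1-P_{ii})$ for $j\ne i$. This gives $\|h\|_2^2=P_{ii}/(1-P_{ii})\le56\lambda$.

*Property (c).* Apply Lemma 2.3, observing $z_S$ in each round and finally $c_S$. Equal past observations give equal $b_S$. Let $x$ and $x'$ now denote the current minimizers without and with tuple $0$.

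Let $P$ be the matrix (1) on $S\cup\{0\}$ with $a_i=e^{x_i'/2}$ and $\theta=e^{-L}$. By the Sherman–Morrison formula, removing tuple $0$ at these weights increases the leverage of $i\in S$ by
$$f_i=P_{i0}^2/(1-P_{00}).$$
Conditions (2) then show that $x_S'=x(b_S+f,\mu)$ in the problem on $S$. By (2) and (3), $P_{i0}^2\le P_{ii}P_{00}\le(5\lambda/2)^2$ and $\sum_iP_{i0}^2\le P_{00}\le5\lambda/2$. By strong convexity, $x(\cdot,\mu)$ is $(1/\mu)$-Lipschitz. Therefore
$$\mu\|x_S'-x\|_2\le\|f\|_2\le\frac{(5\lambda/2)^{3/2}}{1-5\lambda/2}\le4\lambda^{3/2}.\tag{6}$$

Even with $5\lambda^{3/2}$ on the right, this corresponds to shifting $g$ by at most $20R\Gamma\sqrt\lambda=\gamma/(2R\Gamma)$. By Lemma 2.2, each round costs $(\gamma/(2R),5\delta_0)$.

Given the same $z_S$, each count $n_p$ differs by at most $1$, so drawing $p$ costs $(\gamma/2,0)$. Apart from aborts, $c_S$ is determined by $z_S$ and $p$. Aborts have probability at most $\delta_0$ in either run and add at most $3\delta_0$. Summing the costs proves (c). □

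### 3.2 Releasing the Sum in Phases

A small $\lambda$ permits little noise but leaves many tuples with weight below $1$. We therefore start with a tiny $\lambda$, finish the tuples of weight $1$, and pass the others to a phase with a larger $\lambda$. Late phases work on a sample to stay within the privacy budget.

If $n\le K$, we release the empty dataset, whose error is at most $n\Delta_w(D)\le KB_w(D)$. Otherwise let $J=\lceil\log_2n\rceil\le R$, $\bar\varepsilon=\varepsilon/(4J)$ and $q_0=1$. For $j=1,\dots,J$, set
$$\gamma_j=2^{j-J-3},\quad\lambda_j=\frac{\gamma_j^2}{K},\quad\varepsilon_j=\max\{\gamma_j,\bar\varepsilon\},\quad q_j=\frac{\bar\varepsilon}{\varepsilon_j},\quad\sigma_j=\frac{16\Gamma\sqrt{\lambda_j}}{\varepsilon_j}.$$
Then $\lambda_j\ge1/(64n^3)\ge N^{-4}$, as Lemma 3.1 requires.

**Algorithm 2: Mechanism for Derived Queries**

1. Set $S\leftarrow\{i:v_i\ne0\}$, and give each $i\in S$ the remaining mass $m_i\leftarrow1$.
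2. For $j=1,\dots,J$:
   - Keep each $i\in S$ independently with probability $q_j/q_{j-1}$.
   - Obtain $c$ from Algorithm 1 on $(S,\gamma_j)$.
   - For $i\in S$, set $a_i\leftarrow m_i$ if $c_i=1$, and $a_i\leftarrow c_i/(2J)$ otherwise.
   - With a fresh noise vector $g$, set $y_j\leftarrow q_j^{-1}\sum_{i\in S}(a_i+\sigma_jc_ig_i)v_i$.
   - Set $m_i\leftarrow m_i-a_i$ for $i\in S$, and then $S\leftarrow\{i\in S:c_i<1\}$.
3. Set $y\leftarrow\sum_jy_j$. Using only $y$ and public information, return some $\tilde D\ge0$ with $\sum_t\tilde D(t)v(t)=y$.

**Feasibility.** An unfinished tuple has $m_i\in[1/2,1]$, so $c_i/(2J)\le a_i\le c_i$. Also $\sigma_j\Gamma\le16\Gamma^2/\sqrt K\le1/(2J)$. Hence
$$0\le a_i+\sigma_jc_ig_i\le2c_i.\tag{7}$$
So $y$ is a nonnegative combination of the $v_i$, and the linear system in step 3 is feasible.

**Privacy.** Insert a tuple with index $0$. Draw its sampling coins in advance and condition on them. They allow it to survive through some phase $j^*\ge0$, where $\Pr[j^*\ge j]=q_j$.

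In each phase, observe the other tuples' sampling coins, their weights, and $y_j$. These observations determine the other tuples' states. A phase in which tuple $0$ is absent costs nothing. If it is present, the weights cost $(\gamma_j,5(R+1)\delta_0)$ by Lemma 3.1(c).

Next condition on the weights, $a_0$ and $g_0$. By (7) and Lemma 3.1(a), tuple $0$ contributes
$$\phi\,c_0v_0=\phi\sum_{i\ne0}h_ic_iv_i$$
to $q_jy_j$, for some $\phi\in[0,2]$. This has the same effect as shifting the other coordinates of $g$ by $\phi h/\sigma_j$, whose norm is at most $\varepsilon_j/\Gamma$. Thus $y_j$ costs $(\varepsilon_j,5\delta_0)$.

By Lemma 2.3, given $j^*$ the two outputs are $(Z,\delta)$-close, where $Z=\sum_{j\le j^*}2\varepsilon_j$. Here we used $5J(R+2)\delta_0\le\delta$. We have $Z\le2\sum_j(\gamma_j+\bar\varepsilon)\le1$ and $\mathbb EZ=2J\bar\varepsilon=\varepsilon/2$. Hence
$$\mathbb Ee^Z\le1+2\,\mathbb EZ\le e^\varepsilon,\qquad\mathbb Ee^{-Z}\ge e^{-\varepsilon}.$$
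The run without tuple $0$ does not depend on $j^*$. If an event has probability $\nu$ in that run, its conditional probability in the other run lies between $e^{-Z}(\nu-\delta)$ and $e^Z\nu+\delta$. Averaging over $j^*$ proves $(\varepsilon,\delta)$-DP.

### 3.3 Bounding All Errors at Once

The next lemma controls infinitely many queries with a union bound over tuples only.

**Lemma 3.2.** *Suppose $\kappa\mathbf 1_S$ is light, with $\kappa>0$. Let $(\xi_i)_{i\in S}$ be independent, with mean zero and $|\xi_i|\le s$. With probability at least $1-\delta_0$, all derived queries satisfy*
$$\Big|\sum_{i\in S}\xi_iw(t_i)\Big|\le\frac{s\Gamma}{\sqrt\kappa}\,B_w(D).$$

*Proof.* Let $P$ be the projection (1) on $S$ with all $a_i=1$ and $\theta=0$. Then $\sum_i\xi_iw(t_i)=\sum_i(P\xi)_iw(t_i)$ for every derived $w$. Row $i$ of $P$ has squared norm $P_{ii}$. By Hoeffding's inequality, except with probability $2ne^{-\Gamma^2/2}=\delta_0$, every $i$ satisfies
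$$|(P\xi)_i|\le s\Gamma\sqrt{P_{ii}}\le\frac{s\Gamma}{\sqrt\kappa}\cdot\frac{P_{ii}+\kappa}{2}.$$
The vector $((P_{ii}+\kappa)/2)_{i\in S}$ is an average of two light vectors, so Lemma 2.4 applies. □

Let $\Phi_j=q_j^{-1}\sum_{i\in S}m_iv_i$ at the end of phase $j$, with $\Phi_0=v(D)$. Sampling in phase $j$ changes this quantity by
$$U_j=\sum_{i\in S}m_i\Big(\frac{\mathbf 1[i\text{ is kept}]}{q_j}-\frac1{q_{j-1}}\Big)v_i,$$
where $S$ and $m$ are taken at the start of the phase. Let $V_j=q_j^{-1}\sigma_j\sum_ic_ig_iv_i$ be the noise in $y_j$. Then $y_j+\Phi_j=\Phi_{j-1}+U_j+V_j$, and so
$$y-v(D)=\sum_{j=1}^J(U_j+V_j)-\Phi_J .$$

At the start of phase $j$, the vector $(\lambda_j/8)\mathbf 1_S$ is light. For $j=1$ this holds because $\lambda_1\le1/n$ and all $v_i$ with $i\in S$ are nonzero. For $j>1$ it is Lemma 3.1(b) for the preceding phase, which fails with probability at most $\delta_0$. Sampling preserves lightness. We apply Lemma 3.2 conditionally on the past, with $\kappa=\lambda_j/8$, and bound each contribution to the error of $w$.

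- **Noise.** The coefficients of $V_j$ have magnitude at most $16\Gamma^2\sqrt{\lambda_j}/\bar\varepsilon$. It contributes at most $46\Gamma^3B_w(D)/\bar\varepsilon$.
- **Sampling.** If $q_j=1$, then $U_j=0$. Otherwise its coefficients have magnitude at most $1/q_j=\sqrt{K\lambda_j}/\bar\varepsilon$. It contributes at most $114R^2\Gamma^3B_w(D)/\bar\varepsilon$.
- **Unfinished tuples.** By Lemmas 3.1(b) and 2.4, $\Phi_J$ contributes at most $2B_w(D)/(q_J\lambda_J)\le32KB_w(D)/\bar\varepsilon$.

Since $160JR^2\Gamma^3\le K$, the total is at most $33KB_w(D)/\bar\varepsilon$. The failure probability is at most $3J\delta_0\le\delta$. We have proved our main theorem.

**Theorem 3.3.** *For every $Q$, there is an $(\varepsilon,\delta)$-DP mechanism releasing a weighted dataset $\tilde D$ with the following guarantee. For every $D$, with probability at least $1-\delta$, all derived queries satisfy*
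$$|w(\tilde D)-w(D)|\le\alpha\,B_w(D),\qquad\alpha=\frac{132JK}{\varepsilon}=O\!\left(\frac{R^4\log n\,\log^2(nR/\delta)}{\varepsilon}\right).$$

By (7), the release also preserves signs: a derived query that is nonnegative on every tuple of $D$ always has $w(\tilde D)\ge0$.

**Running time.** We assume real arithmetic and exact sampling. Computing $y$ takes $JR$ strongly convex minimizations in at most $n$ variables. By (2) and (3), the minimizers lie in $[-3L,0]^S$.

It suffices to compute each within distance $\lambda^{3/2}/(2\mu)$. Indeed, this raises the bound (6) to $5\lambda^{3/2}$, which we allowed for. It also raises $\eta$ by $\lambda^{3/2}/2$, which preserves (3) over the $R-1$ updates, as well as (5). The ellipsoid method therefore gives $y$ in time $\mathrm{poly}(n,d,\log\Delta)$, and $y$ already answers every derived query. Materializing $\tilde D$ takes one linear program with $|\mathcal X|$ variables.

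## 4 OPTIMALITY

### 4.1 Every Query on Every Instance

Call an error bound $E_w(D)\in[0,\infty]$ *admissible* if

- $E_w(D)=0$ whenever $\Delta_w(D)=0$, and
- $E_w(D')\le E_w(D)$ whenever $D'\subseteq D$.

Examples include $\rho\Delta_w(D)$ for any finite $\rho$, $\mathrm{top}_k(w,D)$, and $\alpha B_w(D)$. The second condition prevents a mechanism from getting credit for being tailored to one dataset.

**Theorem 4.1.** *Let $\beta,\delta\le1/(10n)$, and let $E$ be admissible. Suppose an $(\varepsilon,\delta)$-DP mechanism releases a weighted dataset, with negative weights permitted. Suppose that on every $D$, with probability at least $1-\beta$, all derived queries have error at most $E_w(D)$. Then $E_w(D)\ge B_w(D)/2$ for every derived $w$ and every $D$.*

*Proof.* Assume $B_w(D)>0$. Split an independent set attaining $B_w(D)$ according to the sign of $w$. One part $I$ has $|w(I)|\ge B_w(D)/2$.

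Write $y=\sum_t\tilde D(t)v(t)$, and for $t\in I$ let $H_t=\operatorname{span}v(I\setminus\{t\})$. On input $I\setminus\{t\}$, every derived query vanishing on $H_t$ must receive answer $0$. Thus $y\in H_t$ with probability at least $1-\beta$. By privacy, on input $I$ we have $\Pr[y\notin H_t]\le e\beta+\delta$.

Since $I$ is independent, $\bigcap_{t\in I}H_t=\{0\}$. So on input $I$, with probability at least $1-n(e\beta+\delta)-\beta>0$, we have $y=0$ while the error guarantee holds. Hence $E_w(D)\ge E_w(I)\ge|w(I)|$. □

Theorems 3.3 and 4.1 together identify $B_w(D)$ as the pointwise smallest admissible bound, up to the factor $2\alpha$. The obstruction can appear even when no derived queries are requested.

**Corollary 4.2.** *Let $Q$ be the range counts on $\mathcal X=\{1,\dots,n\}$, and let $\beta,\delta\le1/(10n)$. Suppose a released $(\varepsilon,\delta)$-DP dataset has, on every $D$ and with probability at least $1-\beta$, error at most $\rho\Delta_w(D)$ for all $w\in Q$. Then $\rho\ge n/2$.*

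*Proof.* The one-point ranges force $\tilde D$ to vanish outside $D$. So every derived query with $\Delta_w(D)=0$ is answered exactly. Extend the error bound by $0$ on these queries and by $\infty$ on the remaining queries outside $Q$. This bound is admissible. Apply Theorem 4.1 to the total count on $D=\mathcal X$, where $B_w(D)=n$. □

Thus the query-dependent evaluation in [17] is essential to its $\tilde O(\sqrt n)$ ratio.

### 4.2 The Optimality Ratio

Theorem 3.3 gives error $\tilde O(r/\varepsilon)\cdot\Delta_w(D)$. The reconstruction argument of Dinur and Nissim [5] shows that this ratio is right for every $Q$, even when answers need not be mutually consistent.

**Theorem 4.3.** *Let $k=\lfloor1/\varepsilon\rfloor$, $n\ge rk$ and $\delta\le\varepsilon/40$. Suppose an $(\varepsilon,\delta)$-DP mechanism, on every $D$ and with probability at least $7/8$, answers all derived queries within $\rho\Delta_w(D)$. Then $\rho\ge rk/16$.*

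*Proof.* Choose independent tuples $t_1,\dots,t_r\in\mathcal X$. For each $s\in\{\pm1\}^r$, some derived query has $w_s(t_i)=s_i$ for all $i$. Draw $A\subseteq\{1,\dots,r\}$ uniformly, and let $D_A$ contain $k$ copies of $t_i$ for each $i\in A$.

From the answers on $D_A$, choose $A'$ such that every $w_s(D_{A'})$ is within $\rho$ of its answer, or choose arbitrarily if there is none. With probability at least $7/8$,
$$k|A\triangle A'|=\max_s|w_s(D_A)-w_s(D_{A'})|\le2\rho.$$
So $\mathbb E|A\triangle A'|\le2\rho/k+r/8$.

By group privacy, changing whether $i\in A$ gives $(1,0.07)$-close outputs. Hence $\Pr[i\in A\triangle A']\ge0.93/(1+e)>1/4$ for each $i$. Comparing the two estimates proves the claim. □

## 5 DEALING WITH LARGE CODOMAINS

Fixed-point and floating-point values become integers after a common rescaling, which preserves independence. This is cheap because $\alpha$ depends on $\Delta$ only through $\log\log\Delta$. For the entire range of double-precision numbers, $\log_2\log_2\Delta<12$.

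The dependence cannot be removed altogether. We use the following result of Bun et al. [3, Theorem 3.2], and adapt their digit construction. Suppose an algorithm, given $s_1,\dots,s_n\in\{1,\dots,m\}$, returns a value between the smallest and the largest with probability at least $3/4$. If it is $(0.2,1/(50n^2))$-DP under replacement, then $n=\Omega(\log^*m)$.

**Theorem 5.1.** *Let $\mathcal X=\{0,\dots,\Delta\}$, and let $Q$ consist of the count and the sum. Suppose a $(0.1,1/(150n^2))$-DP mechanism releases a weighted dataset that, on every $D$ and with probability at least $7/8$, has error at most $(n/4)\Delta_w(D)$ for all derived queries. Then $n=\Omega(\log^*\Delta)$.*

*Proof.* Let $m=\lfloor\log_{64}\Delta\rfloor$, and draw $a$ uniformly from $\{0,\dots,64^m-1\}$. Given $s_1,\dots,s_n$, let $t_i$ be $a$ rounded down to a multiple of $64^{s_i}$. Run the mechanism on these tuples. Let $\hat a$ be the released sum divided by the released count, or $0$ if that count is zero. Return the smallest $s\in\{1,\dots,m\}$ with $|\hat a-a|\le2\cdot64^s$, or $m$ if there is none. By group privacy, this algorithm is $(0.2,1/(50n^2))$-DP under replacement.

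Consider the derived query $w(t)=t-a$, for which $\Delta_w(D)<64^{s_{\max}}$. When the error guarantee holds, the released count is at least $3n/4$ and $|w(\tilde D)|\le(5n/4)\Delta_w(D)$. Hence $|\hat a-a|\le2\cdot64^{s_{\max}}$, so $s\le s_{\max}$.

Given the tuples, $a$ is uniform on $64^{s_{\min}}$ consecutive integers and independent of $\hat a$. The event $s<s_{\min}$ requires $|\hat a-a|\le2\cdot64^{s_{\min}-1}$, which has probability at most $5/64$. The algorithm therefore succeeds with probability above $3/4$, and $n=\Omega(\log^*m)=\Omega(\log^*\Delta)$. □

Here $B_w(D)\le2\Delta_w(D)$, so $\alpha$ cannot be replaced by a polylogarithmic function of $n$ and $1/\delta$ alone. The exact dependence on $\Delta$, between $\log^*\Delta$ and a power of $\log\log\Delta$, remains open.

## REFERENCES

[1] Mohammad Afzali, Hassan Ashtiani, and Adam Smith. 2026. Private Evaluation of High-Dimensional Functions. arXiv:2610.24477.

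[2] Gavin Brown, Samuel B. Hopkins, and Adam Smith. 2023. Fast, Sample-Efficient, Affine-Invariant Private Mean and Covariance Estimation for Subgaussian Distributions. In *COLT*.

[3] Mark Bun, Kobbi Nissim, Uri Stemmer, and Salil Vadhan. 2015. Differentially Private Release and Learning of Threshold Functions. In *FOCS*. arXiv:1504.07553.

[4] Michael B. Cohen, Yin Tat Lee, Cameron Musco, Christopher Musco, Richard Peng, and Aaron Sidford. 2015. Uniform Sampling for Matrix Approximation. In *ITCS*.

[5] Irit Dinur and Kobbi Nissim. 2003. Revealing Information while Preserving Privacy. In *PODS*.

[6] Cynthia Dwork and Aaron Roth. 2014. The Algorithmic Foundations of Differential Privacy. *Found. Trends Theor. Comput. Sci.* 9, 3–4, 211–407.

[7] Jack Edmonds. 1971. Matroids and the Greedy Algorithm. *Math. Program.* 1, 127–136.

[8] Vitaly Feldman, Tomer Koren, and Kunal Talwar. 2020. Private Stochastic Convex Optimization: Optimal Rates in Linear Time. In *STOC*.

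[9] Badih Ghazi, Cristóbal Guzmán, Pritish Kamath, Alexander Knop, Ravi Kumar, Pasin Manurangsi, and Sushant Sachdeva. 2025. PREM: Privately Answering Statistical Queries with Relative Error. arXiv:2502.14809.

[10] Moritz Hardt and Ankur Moitra. 2013. Algorithms and Hardness for Robust Subspace Recovery. In *COLT*.

[11] Moritz Hardt and Kunal Talwar. 2010. On the Geometry of Differential Privacy. In *STOC*.

[12] Ziyue Huang, Yuting Liang, and Ke Yi. 2021. Instance-optimal Mean Estimation Under Differential Privacy. In *NeurIPS*.

[13] Haim Kaplan, Yishay Mansour, Shay Moran, Uri Stemmer, and Nitzan Tur. 2024. On Differentially Private Linear Algebra. arXiv:2411.03087.

[14] Shiva P. Kasiviswanathan, Homin K. Lee, Kobbi Nissim, Sofya Raskhodnikova, and Adam Smith. 2011. What Can We Learn Privately? *SIAM J. Comput.* 40, 3, 793–826.

[15] Michael Kearns, Mallesh Pai, Aaron Roth, and Jonathan Ullman. 2014. Mechanism Design in Large Games: Incentives and Privacy. In *ITCS*.

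[16] Rohith Kuditipudi, John Duchi, and Saminul Haque. 2023. A Pretty Fast Algorithm for Adaptive Private Mean Estimation. In *COLT*.

[17] Yuan Qiu, Wei Dong, Ke Yi, Bin Wu, and Feifei Li. 2022. Releasing Private Data for Numerical Queries. In *KDD*.
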